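# Allocation of storage with few sizes at each scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the storage allocation problem, requests with given periods, sizes and weights compete for contiguous space in a store of constant capacity. Chen, Hassin and Tzur obtained a performance guarantee of $0.632(1-\epsilon)$ in time $n^{O(q/\epsilon)}$ when all sizes are at most $q$. We assume only that each range $[x,2x)$ contains at most $q$ distinct sizes, and give a deterministic algorithm with a guarantee of $1-\epsilon$ that uses no extra capacity. Its running time is a function of $q$ and $\epsilon$ times a polynomial of fixed degree. Thus bounded sizes, a bounded number of distinct sizes, and sizes that are powers of two all admit an efficient polynomial-time approximation scheme. The dependence on $q$ cannot be removed unless FPT = W[1], and the dependence on $1/\epsilon$ cannot be polynomial unless P = NP.

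## 1. Introduction

An instance of the Storage Allocation Problem (SAP) consists of a capacity $K$ and a set $N$ of $n$ requests. Request $i$ has a period $I_i=[s_i,t_i)$ during which it is *active*, a size $d_i$ with $1\le d_i\le K$, and a weight $w_i>0$. All data are integers. An allocation gives each accepted request an interval $J_i=[y_i,y_i+d_i)\subseteq[0,K)$, so that requests active at a common time receive disjoint intervals. We seek the largest accepted weight, denoted by OPT. The Bandwidth Allocation Problem (BAP) requires only that the accepted requests active at any time have total size at most $K$.

An algorithm has *guarantee* $\rho$ if it always finds at least $\rho$ times the optimal weight. We write poly for a polynomial in the input length whose degree is an absolute constant. An approximation scheme is *efficient* if it attains guarantee $1-\epsilon$ in time $f(\epsilon)\cdot\mathrm{poly}$ for a computable $f$.

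The *diversity* of an instance is the largest number of distinct sizes in any range $[x,2x)$. It is at most $q$ if all sizes are at most $q$, or if there are at most $q$ distinct sizes of any magnitude. It equals one if the sizes are powers of two. It is at most $2^b$ if they have at most $b$ significant binary digits.

For sizes at most $q$, Chen, Hassin and Tzur (2002, Theorem 3) obtain a guarantee of $(1-e^{-1})(1-\epsilon)$ in time $n^{O(q/\epsilon)}$. Bar-Yehuda et al. (2009) reduce the SAP to the BAP when all sizes are a small fraction of $K$, using a packing theorem of Buchsbaum et al. (2004). Combined with the rounding of Călinescu et al. (2011), and with the exact algorithm of Chen et al. for small $K$, this already gives an approximation scheme for bounded sizes. However, the exponent of $n$ in that scheme is $q$ times a polynomial in $1/\epsilon$.

For unrestricted sizes, Bar-Yehuda et al. obtain $1/2-\epsilon$, and Mömke and Wiese (2015) extend this to capacities that vary over time. The best published guarantee we know for constant capacity is $32/63-\epsilon$ (Mömke and Wiese, 2020). If the capacity may be slightly exceeded, the same paper gives $2/3-\epsilon$ in polynomial time and $1-\epsilon$ in quasi-polynomial time. The BAP has an approximation scheme even with varying capacities (Grandoni et al., 2022), but no efficient one unless FPT = W[1] (Wiese, 2017). For the SAP we know of no earlier efficient scheme for bounded sizes, and no earlier polynomial-time scheme for bounded diversity.

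Our method borrows several ideas.

- Chen et al. restrict allocations to fixed horizontal strips, and Mömke and Wiese (2020) use boxes holding either one large request or many small ones.
- Our dynamic program uses the shifting technique of Hochbaum and Maass (1985). It decomposes time by the lengths of the periods, as Batra et al. (2015) do for the BAP.
- The exchange in Lemma 3 is akin to the grouping of Fernandez de la Vega and Lueker (1981).
- The final rounding and packing follow Călinescu et al. and Bar-Yehuda et al.

The principal new step is Lemma 5. It shows that bounded diversity allows a nearly optimal allocation on a bounded number of precomputed strips, with no extra capacity.

Our results are: (i) for the SAP with diversity at most $q$, a deterministic algorithm with guarantee $1-\epsilon$ and running time $f(q,\epsilon)\cdot\mathrm{poly}$ (Theorem 3); and (ii) a proof that no efficient scheme exists for unbounded diversity unless FPT = W[1] (Theorem 1). Result (i) weakens the hypothesis of the theorem of Chen et al., raises its guarantee, and removes both $q$ and $\epsilon$ from the exponent of $n$. The function $f$ is very large, in general a tower of exponentials of height $O(1/\epsilon)$. Section 2 proves (ii). Section 3 approximates an auxiliary problem, to which Section 4 reduces the SAP.

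## 2. Preliminaries and hard cases

In the proofs of our algorithmic results we take $\epsilon=1/k$ for an integer $k\ge20$. Let $G=\{\lceil(1+\epsilon)^r\rceil: r=0,1,\dots\}$.

**Observation 1.** Real positions $y_i$ may be allowed. Since sizes are integers, replacing each $y_i$ by $\lfloor y_i\rfloor$ preserves feasibility.

**Observation 2.** For each positive integer $x$ there are $g,g'\in G$ with
$$x-\lfloor\epsilon x\rfloor\le g\le x\le g'\le(1+\epsilon)x.$$
Every range $[y,2y)$ contains at most $2k$ members of $G$.

Indeed, for $g$ round up the largest power $(1+\epsilon)^r$ not exceeding $x$, and for $g'$ round up the smallest one exceeding $x-1$. A member of $G$ in $[y,2y)$ comes from a power in $(y/2,2y)$, and $(1+\epsilon)^k\ge2$.

We use two published algorithms, both deterministic and polynomial-time.

**Fact 1** (Bar-Noy et al., 2001). The BAP can be approximated with guarantee $1/3$.

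**Fact 2** (Buchsbaum et al., 2004). For an absolute constant $\gamma$, any set of requests of size at most $d$, whose total size at any time is at most $L$, can be allocated in full within height $L+\gamma d^{1/7}L^{6/7}$.

Deciding whether all requests can be accepted is NP-complete even for sizes one and two (see Chen et al., 2002, Section 2). With unit weights, a guarantee of $1-1/(n+1)$ decides this question. Hence, unless P = NP, no scheme is polynomial in $1/\epsilon$, even for diversity one. The next theorem shows that a dependence on the diversity is needed too. It is a storage counterpart of the hardness result of Wiese (2017).

**Theorem 1.** *Unless FPT = W[1], the SAP has no efficient approximation scheme, even if all weights are one and all sizes are within a factor of two of each other.*

**Proof.** Given a list of integers in $[-A,A]$, with $A\ge1$, it is W[1]-hard in the parameter $\kappa$ to decide whether some $\kappa$ entries sum to zero. (This is Sized Subset Sum of Downey and Fellows (1995), after multiplying each entry by $\kappa$ and subtracting the target.) Put $M=3\kappa(\kappa+1)A$ and $K=\kappa M$. For each entry $b$ create

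- a left request with period $[0,2A-b)$ and size $M+b$;
- a middle request with period $[2A-b,5A-b)$ and size $M-2\kappa A$;
- a right request with period $[5A-b,7A)$ and size $M-b$.

Suppose $\kappa$ entries sum to zero. Stack their left requests, and stack their right requests in the same order. Both stacks have height $K$. The $r$th request of either stack covers $[(r-1)M+\kappa A,\ rM-\kappa A)$, and we place the $r$th middle request there. Thus $3\kappa$ requests are accepted.

Conversely, suppose $3\kappa$ requests are accepted. At most $\kappa$ fit at any time, and the requests of each of the three families share a common time. So exactly $\kappa$ come from each family. List their entries in non-increasing order as $(b_r)$, $(b_r')$ and $(b_r'')$. When $r$ middle requests have started, $r$ left requests must have finished, so $b_r\ge b'_r$. Likewise $b'_r\ge b''_r$. The capacity at times $0$ and $6A$ gives $\sum b_r\le0\le\sum b''_r$. Hence $\sum b_r=0$.

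An efficient scheme with error $1/(3\kappa+1)$ would therefore solve a W[1]-hard problem in fixed-parameter time. ∎

## 3. The track approximation

In the *Track Assignment Problem* (TAP) we are given $n$ requests with periods and weights, and $m$ *tracks*. Certain pairs of distinct tracks *conflict*. Each track is either *exclusive* or *shared*. Request $i$ has a set of admissible tracks and a rational demand $a_{i\tau}$ on each of them. We have $a_{i\tau}=1$ if $\tau$ is exclusive, and $0<a_{i\tau}\le\epsilon^3$ if $\tau$ is shared.

An assignment puts each accepted request on one admissible track. The *load* $\lambda_\tau(t)$ is the total demand of the requests on $\tau$ that are active at $t$. An assignment is *$c$-feasible* if, at all times, exclusive tracks have load at most one, shared tracks have load at most $c$, and no two conflicting tracks both have positive load. We shall find a $(1-3\epsilon)$-feasible assignment nearly as heavy as the best 1-feasible one. Put
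$$\beta=24m^2k^2,\qquad B=\beta^k,\qquad \Lambda=\lceil k\log_2(kn)\rceil .$$

### 3.1. Rounding the data and rescaling time

We may assume that every request has an admissible track. Scale the weights so that the largest is $kn$. The 1-feasible optimum is then at least $kn$. Round each weight down to $G\cup\{0\}$ and ignore requests of weight zero. By Observation 2, a weight $w$ becomes at least $(1-\epsilon)(w-1)$. So the new optimum $W$ is at least $1-2\epsilon$ times the old one, and $2n\le W\le kn^2$.

Next we stretch time so that short intervals cannot contain much weight. Relabel the endpoints, preserving their order, so that they lie in $\{0,\dots,2n\}$. For $s<t$ in this set, apply Fact 1 to each track separately, with capacity one and the admissible requests whose periods lie in $[s,t)$. Let $\alpha(s,t)$ be the largest of the $m$ weights found. Define
$$V(0)=0,\qquad V(t)=\max_{s<t}\{V(s)+\alpha(s,t)\}.$$
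Replace each time $t$ by $\phi(t)=B(V(t)+t)$, and let $T=\phi(2n)$. As $\phi$ is strictly increasing, feasibility is unchanged. All periods now have integer endpoints, lie in $[0,T)$, and have lengths $\ell_i\ge B$.

**Lemma 1.** *We have $T\le2BW$. In any 1-feasible assignment, the requests whose periods lie in a given interval of length $\ell$ have total weight at most $6mW\ell/T$.*

**Proof.** Single-track solutions on disjoint time intervals together form a 1-feasible assignment. Hence $V(2n)\le W$ and $T\le2BW$. Let $\phi(s)$ be the first start and $\phi(t)$ the last finish among the requests in question. Their weight is at most
$$3m\,\alpha(s,t)\le3m(V(t)-V(s))\le3m\ell/B\le6mW\ell/T.\qquad∎$$

Finally, round each demand on a shared track up to the nearest number $(\epsilon/n)(1+\epsilon)^r$ with $r=0,1,\dots$. A 1-feasible assignment becomes $(1+2\epsilon)$-feasible. Sections 3.2–3.4 use these rounded demands. The *type* of a request consists of its weight, its admissible tracks and its rounded demands. There are $\Lambda^{O(m)}$ types.

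### 3.2. Blocks

Let $H$ be the least integer with $B^H\ge\beta T$, so $H=O(\Lambda)$. Choose $r\in\{0,\dots,k-1\}$ and put $L_j=\beta^rB^j$ for $0\le j\le H$. Choose $z\in\{0,\dots,L_H-1\}$, and note that $L_H\le B^2T$.

The *blocks* of level $j$ are the intervals $[z+xL_j,\ z+(x+1)L_j)$ with integer $x$. We keep only the blocks of level $H$ that meet $[0,T)$, called *roots*, and the blocks inside them. Each block of level $j\ge1$ has $B$ *children* of level $j-1$.

Request $i$ *belongs* to a block $C$ of level $j\ge1$ if $I_i\subseteq C$ and $\ell_i\ge\beta L_{j-1}$. Such a request is too long for any block of lower level, so it belongs to at most one block.

**Lemma 2.** *Fix an assignment attaining $W$. For some $(r,z)$, those of its requests that belong to blocks have weight at least $(1-3\epsilon)W$.*

**Proof.** Choose $r$ and then $z$ uniformly at random, and consider request $i$. At most two powers of $\beta$ lie strictly between $\ell_i/\beta$ and $\beta\ell_i$. With probability at least $1-2\epsilon$, therefore, no $L_j$ lies there. Since $L_0\le\ell_i/\beta$ and $L_H\ge\beta\ell_i$, some $j\ge1$ then satisfies $L_{j-1}\le\ell_i/\beta$ and $L_j\ge\beta\ell_i$. Given such an $r$, a block boundary of level $j$ cuts $I_i$ with probability at most $\ell_i/L_j\le\epsilon$. The lemma follows by taking expectations. ∎

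### 3.3. The problem within one block

A non-negative vector indexed by the tracks is *legal* if its entries are at most $1+4\epsilon$ and no two conflicting tracks both have positive entries. Decreasing entries preserves legality. A *reservation* is a vector whose entries are multiples of $\epsilon/H$ in $[0,2]$.

Let $C$ be a block of positive level and $u$ a legal reservation. Let $v$ specify a reservation $v(D)$ for each child $D$ of $C$. Consider the following problem.

> $P(C,u,v)$: Assign requests belonging to $C$, of maximum total weight, so that for every child $D$ and every $t\in D$ we have $\lambda(t)\le v(D)$ and $u+\lambda(t)$ is legal.

In a *semi-integral* solution, a request is either placed wholly on an exclusive track or divided among shared tracks in fractions that sum to at most one. Weights and demands count proportionally.

**Lemma 3.** *By solving $\Lambda^{O(m^2B^2)}$ linear programs, each of size polynomial in $B$ and $n$, we can find a semi-integral solution of $P(C,u,v)$ whose weight is at least $1-\epsilon$ times the integral optimum.*

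**Proof.** We first construct a small set $X$ of times. Initially it consists of the boundaries $x_0<\dots<x_B$ of the children. For $p=1,\dots,B$ in turn, take the requests belonging to $C$ with $t_i\in(x_{p-1},x_p]$, and do the following.

1. For each of them, let $\hat s_i$ be the largest point of $X$ not exceeding $s_i$.
2. Group them by type and by $\hat s_i$, and order each group by finish time.
3. For each group and each $g\in G$, add to $X$ the finish time of the $g$th member, if there is one.

The requests of stage $p$ start before $x_{p-1}$, so points added at this or later stages do not alter $\hat s_i$. Each stage multiplies $|X|$ by at most $\Lambda^{O(m)}$, so finally $|X|=\Lambda^{O(mB)}$. Let $\hat t_i$ be the smallest point of $X$ not below $t_i$. Call $[\hat s_i,\hat t_i)$ the *enlarged period* of $i$.

Take an optimal integral solution. In each group, delete the $k$th, $2k$th, … of the members it uses. Then, for every $p$, replace the $p$th survivor by the $p$th member of the group, on the same track. Members of a group have equal weights, so at most a fraction $\epsilon$ of the weight is lost. We claim that the new solution is feasible even with enlarged periods.

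Let the $p$th survivor $i$ be the $\rho$th used member, so that $p=\rho-\lfloor\epsilon\rho\rfloor$. Let $i'$ be its replacement. Observation 2 gives $g\in G$ with $p\le g\le\rho$. The finish time of the $g$th member is in $X$ and lies between $t_{i'}$ and $t_i$. Hence $\hat t_{i'}\le t_i$, while $\hat s_{i'}=\hat s_i$.

Now let $x<x'$ be consecutive points of $X$. If the enlarged period of $i'$ contains $[x,x')$, then $s_i<x'\le t_i$, so $i$ is active at time $x'-1$. The new load on $[x,x')$ is thus at most the old load at time $x'-1$, which lies in the same child. This proves the claim.

Two requests are of the same *kind* if they have the same type and enlarged period. By the claim, requests of one kind are interchangeable in the new solution. The algorithm tries every guess of the following form:

- for each exclusive track, a list of at most $B$ kinds;
- for each shared track $\tau$, a union $U_\tau$ of at most $B$ half-open intervals with endpoints in $X$.

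There are $\Lambda^{O(m^2B^2)}$ guesses. For each, fill the lists with arbitrary distinct requests of the stated kinds. Reject the guess if this is impossible or if these requests violate the constraints of $P(C,u,v)$. Reject it also if two conflicting tracks are ever in use together. Here $\tau$ is in use at $t$ if $u_\tau>0$, or a listed request is active on it, or $t\in U_\tau$.

For a surviving guess, divide the remaining requests optimally among the shared tracks. Request $i$ may use an admissible track $\tau$ only if $I_i\subseteq U_\tau$. The load of $\tau$ in each child $D$ must be at most $\min\{v_\tau(D),\,1+4\epsilon-u_\tau\}$. This is a linear program, and each of its solutions completes a semi-integral solution of $P(C,u,v)$. Return the best one found.

Every period has length at least $|C|/B$. So the new solution has at most $B$ requests on each exclusive track, and its enlarged periods on each shared track form at most $B$ intervals. It therefore corresponds to a surviving guess. After interchanging requests of the same kind, its shared part is feasible for the linear program of that guess. ∎

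### 3.4. The DP algorithm for the TAP

Let $\pi(C,u,v)$ be the weight found in Lemma 3. Set $F(C,u)=0$ if $C$ has level zero or $u$ is not legal. Otherwise let
$$F(C,u)=\max_v\Big\{\pi(C,u,v)+\sum_{D\text{ child of }C}F\big(D,u+v(D)\big)\Big\}.$$
For each $(r,z)$ compute the sum of $F(C,0)$ over the roots. For the best pair, output the union of the block solutions that attain this sum.

**Lemma 4.** *The output is a semi-integral assignment of weight at least $(1-5\epsilon)W$, and its load vector is legal at all times.*

**Proof.** No request belongs to two blocks, so the output is semi-integral. Given $t\in[0,T)$, take the lowest block $C$ containing $t$ at which the recursion uses a solution of some $P(C,u,v)$. The requests chosen at proper ancestors of $C$ have load at most $u$ at $t$. So the total load is legal.

For the weight, take $(r,z)$ from Lemma 2. Let $S$ be the assignment of that lemma, restricted to requests that belong to blocks. For a non-root block $D$, let $v_\tau(D)$ be the maximum load on $\tau$, over times in $D$, of the requests of $S$ belonging to the parent of $D$. Round this value up to a multiple of $\epsilon/H$.

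For any block $C$, let $u(C)$ be the sum of $v(D)$ over the non-root blocks $D\supseteq C$. Let $\lambda^C$ be the load of the requests of $S$ belonging to proper ancestors of $C$. Call $C$ *good* if, for all $\tau$ and all $t\in C$,

(a) $u_\tau(C)\le\lambda^C_\tau(t)+2\epsilon$; and

(b) if $u_\tau(C)>0$, then $S$ has positive load on $\tau$ at $t$.

Otherwise $C$ is *bad*. Recall that $S$ is $(1+2\epsilon)$-feasible. Hence, for a good block $C$ of positive level, $u(C)$ is legal and the requests of $S$ belonging to $C$ form a feasible solution of $P(C,u(C),v)$. By Lemma 3 and induction on the level, the output has at least $1-\epsilon$ times the weight of the requests of $S$ whose periods lie in no bad block. We bound the length covered by bad blocks, treating each track $\tau$ separately.

*Case 1: condition (a) fails.* For a request $i$ belonging to a block, call a child of that block an *end block* of $i$ if it meets $I_i$ without being contained in it. There are at most two, each of length at most $\ell_i/\beta$. Let $e(t)$ be the total demand of the requests of $S$ on $\tau$ that have an end block containing $t$. Then
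$$\int e(t)\,dt\le\frac2\beta\sum_{i\text{ on }\tau}a_{i\tau}\ell_i\le\frac{2(1+2\epsilon)T}{\beta}\le\frac{3T}\beta .$$

A request that contributes to $v_\tau(D)$, where $D\supseteq C$, is either active throughout $D$ or has $D$ as an end block. The roundings add at most $\epsilon$ to $u_\tau(C)$. So if (a) fails, the requests on $\tau$ with an end block containing $C$ have total demand above $\epsilon$. Then $e>\epsilon$ throughout $C$. All such blocks together therefore cover length at most $3kT/\beta$.

*Case 2: condition (b) fails.* Some request $i$ of $S$ on $\tau$ then meets a block $D\supseteq C$ and belongs to its parent. Let $Q\supseteq I_i$ be the maximal interval on which $S$ has positive load on $\tau$. The block $D$ contains a point of $Q$ and a point outside $Q$, and $|D|\le\ell_i/\beta\le|Q|/\beta$. So all of $C$ is within distance $|Q|/\beta$ of an endpoint of $Q$. The maximal intervals $Q$ are disjoint and lie in $[0,T)$. Hence all such blocks cover length at most $4T/\beta$.

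Summing over the tracks, the maximal bad blocks, which are disjoint, have total length at most $4mkT/\beta$. Since $S$ is 1-feasible for the original demands, Lemma 1 bounds the weight inside them by $24m^2kW/\beta=\epsilon W$. The output thus has weight at least $(1-\epsilon)(1-4\epsilon)W$. ∎

### 3.5. An integral assignment

**Theorem 2.** *For the TAP, a deterministic algorithm finds in time $2^{(mk)^{O(k)}}\cdot\mathrm{poly}$ a $(1-3\epsilon)$-feasible assignment whose weight is at least $1-17\epsilon$ times that of the best 1-feasible assignment.*

**Proof.** Take the output of Lemma 4 and return to the original demands, which can only lower the loads. Keep the requests on exclusive tracks. Their loads are integers below two, and hence at most one.

Let $x_{i\tau}$ be the fraction of request $i$ on shared track $\tau$. Each remaining request independently chooses at most one shared track, choosing $\tau$ with probability $(1-9\epsilon)x_{i\tau}$. Let $\xi_{i\tau}$ indicate this event, and put
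$$Z_{i\tau}=\sum_{j\ne i:\ s_i\in I_j}a_{j\tau}\xi_{j\tau}.$$
Its mean $\mu_{i\tau}$ is at most $(1-9\epsilon)(1+4\epsilon)\le1-5\epsilon$. Its variance is at most $\epsilon^3\mu_{i\tau}\le\epsilon^3$.

Accept $i$ on its chosen track $\tau$ if $Z_{i\tau}\le1-4\epsilon$. Among the accepted requests on $\tau$ active at a given time, consider one that starts last. All the others are active at its start, so the load is at most $1-4\epsilon+\epsilon^3\le1-3\epsilon$. No conflicts arise, since a load is positive only where it was positive before.

The weight accepted on shared tracks is at least
$$\Phi=\sum_{i,\tau}w_i\,\xi_{i\tau}\big(1-k^2(Z_{i\tau}-\mu_{i\tau})^2\big),$$
because a rejected choice contributes a negative term. As $\xi_{i\tau}$ and $Z_{i\tau}$ are independent,
$$\mathbb E\,\Phi\ge(1-9\epsilon)(1-\epsilon)\sum_{i,\tau}w_ix_{i\tau}.$$
The function $\Phi$ is a cubic polynomial in the indicators, so its conditional expectations are computable in polynomial time. Fixing the choices one request at a time, without lowering the conditional expectation, makes this step deterministic. The overall ratio is at least $(1-2\epsilon)(1-5\epsilon)(1-10\epsilon)\ge1-17\epsilon$.

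It remains to bound the time. Since $T\le2Bkn^2$, the numbers of pairs $(r,z)$ and of blocks are polynomial in $B$ and $n$. Each block has $(2kH+1)^{m(B+1)}=\Lambda^{O(mB)}$ pairs $(u,v)$ at most. By Lemma 3, the total time is $\Lambda^c\cdot\mathrm{poly}$ with $c=O(m^2B^2)=(mk)^{O(k)}$. The inequality $(\log_2x)^c\le(2c)^cx$ for $x\ge1$ gives $\Lambda^c\le2^{(mk)^{O(k)}}n$. ∎

## 4. The SAP approximation

Consider a SAP instance of diversity at most $q$. We turn it into a TAP instance whose number of tracks is bounded in terms of $q$ and $\epsilon$. Fix $\eta=\Theta(\epsilon^7)$, the reciprocal of an integer, such that $2\eta\le\epsilon^3$ and $\gamma(2\eta)^{1/7}\le\epsilon$.

A *grid* is a finite subset of $[0,K]$ containing $0$ and $K$. Its *rows* are the half-open intervals between consecutive points, and $|R|$ denotes the height of row $R$.

**Construction of the grids**

Let $Y_0=\{0,K\}$. For $j=0,\dots,k-1$, let $\nu_j$ be the number of rows of $Y_j$, and define the following in turn.

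1. $\Delta_j$ is the set of request sizes $d$ such that $\eta|R|<d\le\nu_j|R|$ for some row $R$ of $Y_j$.
2. $Y'_j$ is obtained by cutting each row of $Y_j$ into $2/\eta$ equal parts. It has $c_j=2\nu_j/\eta$ rows.
3. $P_j$ is the set of numbers in $[0,K]$ that are sums of at most $c_j$ members of $\Delta_j$. Repetitions and the empty sum are allowed.
4. $Y''_j=Y'_j\cup P_j\cup\{K-p:p\in P_j\}$.
5. $Y_{j+1}$ is obtained by cutting each row of $Y''_j$ into $2kc_j$ equal parts.

The bound on the diversity gives $|\Delta_j|\le q\nu_j(1+\log_2(\nu_j/\eta))$, and this is the only place where we use it. By induction, the cardinalities of all these sets, and the denominators of their elements, are bounded by a computable function of $q$ and $\epsilon$.

**Construction of the tracks**

For a row $R$ put $h_R=|R|/(1+\epsilon)$. For each $j<k$, consider every position
$$y=p+\sum_{R\in\mathcal R}h_R,\tag{1}$$
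where $p\in P_j$ and $\mathcal R$ is a set of rows of $Y_{j+1}$. Create an exclusive track $[y,y+d)$ for each $d\in\Delta_j$, and a shared track $[y,y+h_R)$ for each row $R$ of $Y_{j+1}$. Keep only the tracks contained in $[0,K)$.

Two distinct tracks conflict if their intervals intersect. An exclusive track of height $d$ admits the requests of size $d$. A shared track of height $h$ admits the requests with $d_i\le2\eta h$, with demand $d_i/((1+2\epsilon)h)\le\epsilon^3$. We call this TAP instance the *track restriction* of the SAP.

**Lemma 5.** *The track restriction has a 1-feasible assignment of weight at least $(1-\epsilon)\mathrm{OPT}$.*

**Proof.** Fix an optimal allocation, with accepted set $E$ and intervals $J_i$. Let $g_j(i)$ be the largest height of a row of $Y_j$ that meets $J_i$, and put
$$E_j=\{i\in E: d_i>\eta\,g_j(i)\}.$$
The grids are nested, so $E_0\subseteq\dots\subseteq E_k$. Choose $j<k$ for which $E_{j+1}\setminus E_j$ has weight at most $\epsilon\,\mathrm{OPT}$, and discard this set. Call the requests of $E_j$ *rigid* and those of $E\setminus E_{j+1}$ *fluid*. We shall assign all of them.

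A rigid request $i$ satisfies $\eta g_j(i)<d_i\le\nu_jg_j(i)$, so $d_i\in\Delta_j$. Every row of $Y'_j$ that meets $J_i$ has height at most $\eta g_j(i)/2<d_i/2$. Hence $J_i$ meets at least three rows of $Y'_j$, and so contains one.

From now on, an unqualified "row" is a row of $Y_{j+1}$. Attach each fluid request $i$ to a row $R$ of greatest height among those meeting $J_i$. Then $d_i\le\eta|R|$, so $J_i$ lies within distance $\eta|R|$ of $R$. Consequently,
$$\text{the requests attached to }R\text{ have total size at most }(1+2\eta)|R|\text{ at any time.}\tag{2}$$

*Step 1: an order on rows and rigid requests.* The *core* of a rigid request $i$ is the union of the rows contained in $J_i$. It is an interval, and it contains a row of $Y'_j$. The core of a row is the row itself.

Form a directed graph whose vertices are the rigid requests and the rows, with the following arcs.

- For two rigid requests, or for two rows, whose intervals are disjoint, draw an arc from the lower to the upper.
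- For a rigid request $i$ and a row $R\not\subseteq J_i$, draw $i\to R$ if $R$ is above the core of $i$, and $R\to i$ otherwise.

For every arc, the core of the head lies entirely above the core of the tail. So the graph is acyclic, and a path contains at most $c_j$ rigid requests.

Moreover, both endpoints of the interval increase strictly along every arc. For an arc $i\to R$, for example, $R$ starts above the bottom of $J_i$. It must then end above the top of $J_i$, since $R\not\subseteq J_i$.

Give rigid request $i$ the length $d_i$, and row $R$ the length $h_R$. Steps 2 and 3 show that every path has total length at most $K$. This is clear for a path without rows, whose intervals are disjoint. So fix a path that contains a row. Let $\sigma$ be the total size of its rigid requests, and let $\Gamma=K-\sigma$.

*Step 2: the rows on the path are small compared with $\Gamma$.* Let $R=[b,b')$ be a row on the path, and let $[p,p')$ be the row of $Y''_j$ containing it. Let $\sigma^-(R)$ and $\sigma^+(R)$ be the total sizes of the rigid requests before and after $R$ on the path. We claim that
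$$\sigma^-(R)\le p\qquad\text{and}\qquad K-\sigma^+(R)\ge p'.\tag{3}$$

We prove the first inequality by induction along the path. Let $b_0$ be the bottom of the preceding row on the path, or $0$ if there is none. The rigid requests before that row have total size at most $b_0$, by induction. The other rigid requests before $R$ are consecutive on the path. Their intervals are therefore disjoint, start at or above $b_0$, and end strictly below $b'$. Hence $\sigma^-(R)<b'\le p'$.

Now $\sigma^-(R)$ is a sum of at most $c_j$ members of $\Delta_j$, so it lies in $P_j\subseteq Y''_j$. No point of $Y''_j$ lies strictly between $p$ and $p'$. Therefore $\sigma^-(R)\le p$.

The same induction from the other end of the path gives $K-\sigma^+(R)>b\ge p$. Since $K-\sigma^+(R)\in Y''_j$, the second inequality follows.

By (3), $\Gamma\ge p'-p=2kc_j|R|$. Thus every row on the path has height at most $\epsilon\Gamma/(2c_j)$.

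*Step 3: the length of the path.* For each rigid request $i$ on the path, remove from $J_i$ all the rows on the path. None of these rows is contained in $J_i$, because the cores along a path are disjoint. So at most two of them meet $J_i$, and $J_i$ loses length at most $\epsilon\Gamma/c_j$. The remainders thus have total length at least $\sigma-\epsilon\Gamma$.

The remainders are pairwise disjoint. To see this, let $i$ precede $i'$ on the path. If no row comes between them, then $J_i$ and $J_{i'}$ are disjoint. If a row $R$ comes between them, then $J_i$ ends below the top of $R$ and $J_{i'}$ starts above its bottom. So $J_i\cap J_{i'}\subseteq R$, which has been removed.

The remainders and the rows on the path are therefore disjoint subsets of $[0,K)$. It follows that
$$\sum_{R\text{ on the path}}|R|\le K-\sigma+\epsilon\Gamma=(1+\epsilon)\Gamma .$$
The length of the path is $\sigma+\sum h_R\le\sigma+\Gamma=K$.

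*Step 4: the assignment.* For each vertex, let $y$ be the greatest length of a path ending at it, not counting the vertex itself. Give the vertex the interval that starts at $y$ and has its length. These intervals lie in $[0,K)$, and vertices joined by an arc receive disjoint intervals. Each $y$ has the form (1). So every rigid request receives an admissible exclusive track, and every row receives a shared track. Distinct rows receive disjoint tracks.

Put each fluid request on the track of its row $R$. It is admissible there, since $d_i\le\eta|R|\le2\eta h_R$. By (2), the load of this track is at most
$$\frac{(1+2\eta)(1+\epsilon)}{1+2\epsilon}\le1 .$$

Two rigid requests active at a common time have disjoint intervals in the optimal allocation, so they are joined by an arc. Suppose a rigid request $i$ and a fluid request $i'$ attached to $R$ are active at a common time. Then $J_{i'}$ meets $R$ and avoids $J_i$. So $R\not\subseteq J_i$, and $i$ and $R$ are joined by an arc. In both cases the tracks are disjoint. The assignment is therefore 1-feasible. ∎

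We can now prove the main result.

**Theorem 3.** *For the SAP with diversity at most $q$ and any $0<\epsilon\le1/2$, there is a deterministic algorithm with guarantee $1-\epsilon$ and running time $f(q,\epsilon)\cdot\mathrm{poly}$, where $f$ is computable. If all sizes are at most $q$, one may take $f(q,\epsilon)=2^{(q/\epsilon)^{O(1/\epsilon)}}$.*

**Proof.** It suffices to obtain a guarantee of $1-18\epsilon$ for $\epsilon=1/k$. Construct the track restriction, whose number of tracks is bounded by a computable function of $q$ and $\epsilon$. By Lemma 5, Theorem 2 gives in the stated time a $(1-3\epsilon)$-feasible assignment of weight at least $(1-18\epsilon)\mathrm{OPT}$.

A request on an exclusive track takes the interval of that track. On a shared track of height $h$, every size is at most $2\eta h$, and the total size at any time is at most $(1-3\epsilon)(1+2\epsilon)h\le(1-\epsilon)h$. Fact 2 allocates all these requests within height
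$$(1-\epsilon)h+\gamma(2\eta h)^{1/7}h^{6/7}\le h,$$
so they fit inside the track. Distinct tracks in use at the same time do not conflict, and so are disjoint. By Observation 1 we obtain a feasible allocation.

If all sizes are at most $q$, simpler tracks suffice, with the same rules for conflicts and demands. When $q\le2\eta K$, use the single shared track $[0,K)$. Otherwise $K<q/(2\eta)$, and we use all exclusive tracks $[y,y+d)\subseteq[0,K)$ with integer $y$ and integer $d\le q$. In either case every allocation gives a 1-feasible assignment, and $m=(q/\epsilon)^{O(1)}$. Theorem 2 then gives the stated bound on $f$. ∎

Arbitrary sizes can be rounded to bounded diversity, which gives two further consequences.

**Corollary 1.** *Consider the SAP with no bound on the diversity.*

*(i) In time $f(\epsilon)\cdot\mathrm{poly}$ one can allocate weight at least $(1-\epsilon)\mathrm{OPT}$ within the enlarged capacity $(1+\epsilon)K$.*

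*(ii) Suppose all sizes are at most $(1/p-\delta)K$, where $p$ is a positive integer and $\delta>0$. Then a guarantee of $(1-\epsilon)p/(p+1)$ is attainable within capacity $K$, in time $f(\epsilon,\delta)\cdot\mathrm{poly}$.*

**Proof.** (i) Round each size up to $G$. By Observation 2, the diversity becomes at most $2k$, and each size grows by a factor of at most $1+\epsilon$. Multiply the positions of an optimal allocation by $1+\epsilon$ and round them down. This accommodates the new sizes within capacity $\lfloor(1+\epsilon)K\rfloor$. Apply Theorem 3 with that capacity.

(ii) Take $p+1$ horizontal strips of height $\delta K/2$, with bottoms at $l(1-\delta/2)K/p$ for $l=0,\dots,p$. Consecutive strips are at least $(1/p-\delta)K$ apart, so each request of an optimal allocation meets at most one of them. Choose the strip met by the least weight, delete the requests meeting it, and close the gap. Weight at least $p\,\mathrm{OPT}/(p+1)$ remains within capacity $\lfloor(1-\delta/2)K\rfloor$. Apply (i) to this capacity, with error $\min\{\epsilon,\delta/2\}$. ∎
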